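# GLEAN: Tight Complexity of Nonconvex Nested Finite Sums with Hidden Groups of Known Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of $N=nm$ nonconvex functions is easier to optimize when it splits into $n$ internally similar groups of size $m$. SILAGE exploits such a split through an across-group constant $\delta_1$ and a within-group constant $\delta_2$, but it must be told which component lies in which group. We study the problem in which the groups are hidden and only their sizes are known, to within $\pm\omega$. Let $D=\Delta/\epsilon$, where $\Delta$ is the initial gap and $\epsilon$ is the target squared gradient norm. For an $L$-smooth objective with $\delta_2\le\delta_1\le L$, we prove that the randomized oracle complexity is, up to powers of $\log N$,

$$
N+(L+\sqrt n\,\delta_1+\sqrt N\delta_2)D+N\min\Big\{\frac{\delta_1D}{\sqrt N},\ \Big(\frac{\omega\delta_1D}{m}\Big)^{2/3}+\Big(\frac nm\Big)^{1/7}(\delta_2D)^{4/7},\ n\Big\}.
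$$

This holds for $1\le\omega\le m/2$, and for exactly equal groups whenever $\delta_1\le m^{3/4}\delta_2$. The optimal cost thus has regimes of order $\epsilon^{-2/3}$ and $\epsilon^{-4/7}$, both of which disappear once $\omega\ge\sqrt m$. Knowing the sizes can save a factor $n$, and missing the labels can still cost a polynomial factor. The upper bound comes from a new method, GLEAN, which rounds empirical masses to multiples of $1/n$ without ever recovering the partition.

## 1 Introduction

### 1.1 The double sum without its labels

Variance reduction for empirical risk minimization benefits from redundancy in the data. We consider

$$
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{j=1}^N f_j(x),\qquad N=nm, \tag{1}
$$

where the differentiable, possibly nonconvex components form $n$ groups of about $m$ similar functions.

Sokolov, Condat and Richtárik [1] analyze groups of size exactly $m$ in terms of $(\delta_1,\delta_2)$. For $m\ge n$, their method SILAGE needs $\mathcal O(N+(nL+\sqrt N\delta_2)D)$ gradients, whatever the value of $\delta_1$. They also propose creating the groups from flat data by clustering labels or features.

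The $n\times m$ layout gives the optimizer two pieces of information: the **membership** of each group and its **size**. Suppose that a good layout exists but no side information reveals the membership. How much of the nested speedup survives, and are the sizes of any use by themselves?

### 1.2 Related work and contributions

One line of work ignores the groups. PAGE [2] needs $\mathcal O(N+(L+\sqrt{N(\delta_1^2+\delta_2^2)})D)$ calls [3]. A lower bound of this form was proved for linear-span methods by Oko et al. [4]. Peng, Tang and Jia [10] proved the $\sqrt N$ dependence for all randomized methods and individually smooth components.

A second line uses a clustering. Zhao and Zhang [5] and Allen-Zhu, Yuan and Sridharan [6] compute it from the data, and Faghri et al. [7] cluster gradients during training. These works do not determine the oracle cost of an unknown partition.

The closest idea to ours is due to Arjevani, Daniely, Jegelka and Lin [8]. For convex sums whose oracle hides the index, they round empirical frequencies to multiples of $1/n$. Their estimator needs exactly repeated values and about $n^2$ samples per gradient, and it learns nothing across iterations.

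Our contributions are as follows.

- **A lower bound for hidden groups.** One family of instances yields both new exponents, against all randomized algorithms (Theorem 2).
- **A matching method.** After seeing about $k$ suitably chosen gradient differences in full, GLEAN splits a new one into three parts. The first is known, the second has low variance, and the third is supported on a $1/k$ fraction of the components *and remains nearly constant on the hidden groups*. A noise-tolerant rounding estimator handles the third part (Theorem 1).
- **The value of the sizes.** The two bounds match across the range from sizes known within one to sizes known within a constant factor (Corollary 2).

Several building blocks are inherited. We use nested reference points [11], normalized steps [12], the log-partition potential of exponential weights, and Kirszbraun's theorem [13]. The lower bound uses the chain method of Carmon et al. [9], in the form with gates and weakly biased signs developed in [10]. The decomposition, the robust rounding bound and the "ladder" encoding of the signs are, to our knowledge, new.

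**Table 1.** Oracle complexity for $\delta_2\le\delta_1\le L$. The quantities $B$ and $P_\omega$ are defined in (2).

| Result | Needs labels | Oracle calls |
|---|---|---|
| PAGE [2, 3] | no | $\mathcal O(N+(L+\sqrt N\delta_1)D)$ |
| SILAGE, $m\ge n$ [1] | yes | $\mathcal O(N+(nL+\sqrt N\delta_2)D)$ |
| SILAGE, $n>m$ [1] | yes | $\mathcal O(N+(mL+m\sqrt{n-m}\,\delta_1+\sqrt N\delta_2)D)$ |
| Lower bound from [9, 10] | holds even with labels | $\Omega(B)$ |
| **This paper** | no | $\tilde\Theta(B+NP_\omega)$ |

**Terminology.** A *call* returns $f_j(x)$ and $\nabla f_j(x)$ for a chosen pair $(j,x)$, and a *pass* is $N$ calls. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|^2\le\epsilon$. Tildes hide powers of $\log N$ only. We put $\lambda:=\lceil C_0\ln N\rceil$, where $C_0$ is a sufficiently large universal constant.

## 2 Assumptions

**Assumption 1** (Lower boundedness). $f(0)-\inf f\le\Delta$.

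**Assumption 2** (Smoothness of the average). $\nabla f$ is $L$-Lipschitz.

**Assumption 3** (Hidden nested similarity). There is a partition $G_1,\dots,G_n$ of $[N]$ with $\big||G_i|-m\big|\le\omega$ and the following property. Let $G(j)$ be the group containing $j$, and let $f_G$ be the average of the components in $G$. For all $x,y$,

$$
\frac1N\sum_j\|\nabla(f_{G(j)}-f)(x)-\nabla(f_{G(j)}-f)(y)\|^2\le\delta_1^2\|x-y\|^2,
$$

$$
\frac1N\sum_j\|\nabla(f_j-f_{G(j)})(x)-\nabla(f_j-f_{G(j)})(y)\|^2\le\delta_2^2\|x-y\|^2 .
$$

For $\omega=0$ these are the assumptions of [1], after an unknown relabeling.

Throughout, $n,m\ge2$, the integer $\omega$ lies in $[0,m/2]$, $0\le\delta_2\le\delta_1\le L$, $\delta_1>0$, and $LD\ge2$. When $\delta_1<\delta_2$, PAGE already attains $\mathcal O(N+(L+\sqrt N\delta_2)D)$ without using the groups.

An algorithm knows $n,m,\omega,L,\delta_1,\delta_2,\Delta,\epsilon$, but not the partition. Let $\mathcal Q$ be the smallest number of calls with which a randomized algorithm finds an $\epsilon$-stationary point of every such instance, in every dimension, with probability at least $1-\zeta$. Here $\zeta<1/4$ is a positive universal constant, small enough for Lemma 2. Define

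$$
\begin{aligned}
B&:=N+(L+\sqrt n\,\delta_1+\sqrt N\delta_2)D,\\
P_\omega&:=\min\Big\{\frac{\delta_1D}{\sqrt N},\ \Big(\frac{\omega\delta_1D}{m}\Big)^{2/3}+\Big(\frac nm\Big)^{1/7}(\delta_2D)^{4/7},\ n\Big\}.
\end{aligned}\tag{2}
$$

## 3 GLEAN Algorithm and Complexity Results

GLEAN has one parameter $k\in[n]$, roughly the number of passes spent on learning. Put

$$
\Gamma_k:=\frac{(1+\omega)n}{\sqrt k}\,\delta_1+\sqrt n\Big(\frac Nk\Big)^{3/4}\delta_2\quad(k<n),\qquad \Gamma_n:=\sqrt n\,\delta_1+\sqrt N\delta_2 .
$$

The method keeps a *library* of pairs $(x,y)$, each stored with all $N$ differences $\nabla f_j(x)-\nabla f_j(y)$. A subroutine $\mathrm{Est}(x,y,q)$, constructed in Appendix B, uses the library and $\mathcal O(\lambda q)$ calls to estimate $\nabla f(x)-\nabla f(y)$. We call the estimate *accurate* if its error is at most $\lambda^3\Gamma_k\|x-y\|/q$.

> **Algorithm 1** (GLEAN). Let $K=128\lambda^2k$ and $\eta=\sqrt\epsilon/(8L+8\lambda^4\Gamma_k)$. Let $T$ be the largest power of two not exceeding $N$. Start from $x^0=0$ with an empty library, and repeat the following epoch.
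>
> 1. Compute $g^0=\nabla f(x^0)$. For $t=1,\dots,T$, let $q_t$ be the largest power of two dividing $t$, and set (with $0/0=0$)
> $$x^t=x^{t-1}-\eta\,g^{t-1}/\|g^{t-1}\|,\qquad g^t=g^{t-q_t}+\mathrm{Est}(x^t,x^{t-q_t},q_t).$$
> 2. If $f(x^T)\le f(x^0)-T\eta\sqrt\epsilon/2$, *accept*: start the next epoch at $x^T$.
> 3. Otherwise, find by bisection a $t$ with $f(x^{t+1})>f(x^t)-\eta\sqrt\epsilon/2$. If $\|\nabla f(x^t)\|^2\le\epsilon$, return $x^t$.
> 4. Otherwise, *reject*. Compute in full the at most $\lambda$ differences whose estimates make up $g^t$. Add to the library one whose estimate was inaccurate. Empty the library if it now has $K$ entries. Restart at $x^0$.

### 3.1 Upper bound

**Theorem 1** (General convergence). *Under Assumptions 1–3, for every $k\in[n]$, with probability at least $3/4$ GLEAN returns an $\epsilon$-stationary point within*

$$
\tilde{\mathcal O}\big(kN+(L+\Gamma_k)D\big)
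$$

*calls. It never returns any other point.*

Optimizing $k$ and comparing with PAGE gives the following bound.

**Corollary 1** (Complexity). $\mathcal Q=\tilde{\mathcal O}(B+NP_{\omega+1})$.

### 3.2 Lower bound

**Theorem 2** (Lower bound). *If $\omega\ge1$ or $\delta_1\le m\delta_2$, then*

$$
\mathcal Q=\Omega\big(B+NP_\omega/\log^2N\big).
$$

The hard instance is a chain of $J$ links, each costing a constant fraction of a pass. A link arranges about $n/J$ clusters on ladders with equally spaced rungs. Its descent direction is encoded in small excesses and deficits of the cluster sizes. Either the slack $\omega$ absorbs these deviations, which gives the exponent $2/3$, or each surplus is passed one rung along the ladder. The second option restores exactly equal groups at a small cost in $\delta_2$, and gives the exponent $4/7$.

**Corollary 2** (Minimax complexity). *If $\omega\ge1$ or $\delta_1\le m^{3/4}\delta_2$, then $\mathcal Q=\tilde\Theta(B+NP_\omega)$.*

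### 3.3 Comparison with closely related baselines

Take $m=n^3$, $L=\delta_1$ and $LD=n^3$. In the range of Corollary 2, the optimal number of passes is

$$
\tilde\Theta\big(\min\{n,\ 1+\omega^{2/3}+n^{10/7}(\delta_2/\delta_1)^{4/7}\}\big).
$$

**Comparison with PAGE.** Here the guarantee of PAGE is $\mathcal O(n)$ passes. If $\omega\ge\sqrt m$, this is optimal up to logarithms even when $\delta_2=0$. If instead $\omega\le1$ and $\delta_2=0$, then $\tilde{\mathcal O}(1)$ passes suffice. The sizes alone are worth a factor $n$.

**Comparison with SILAGE.** Let $\omega=0$ and $\delta_2=\delta_1/n$. Given the labels, SILAGE needs $\mathcal O(1)$ passes. Without them, $\tilde\Theta(n^{6/7})$ passes are necessary and sufficient. So no clustering step based on oracle calls can in general deliver SILAGE's guarantee on flat data.

For all parameters, the loss is additive and at most $\tilde{\mathcal O}(n)$ passes. As $\epsilon\to0$, the coefficient of $D$ in Corollary 1 is therefore optimal up to logarithms even among methods that are given the labels.

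## 4 Scope and Limitations

The results concern oracle calls. GLEAN uses function values, stores $\tilde{\mathcal O}(kN)$ vectors, and is not designed for practical running time. We have not optimized the logarithms and report no experiments. For $\omega=0$ and $\delta_1>m^{3/4}\delta_2$, Corollary 1 holds, but we do not claim that it is tight.

## A Auxiliary results

In the proofs, constants in $\mathcal O(\cdot)$ do not depend on $C_0$, so a positive power of $\lambda$ absorbs them.

**Lemma 1** (Lipschitz extension [13]). *A $\Lambda$-Lipschitz map from a subset of one Euclidean space into another extends to a $\Lambda$-Lipschitz map on the whole space.*

**Lemma 2** (Known lower bounds). *Consider randomized algorithms that find an $\epsilon$-stationary point under Assumption 1, in every dimension, with failure probability at most a small universal constant $\zeta$.*

*(a) [9, Theorem 2] On a single $L$-smooth function they need $\Omega(LD)$ queries, counting the output.*

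*(b) [10, Theorem 3.1] On an average of $M$ functions, each $\ell$-smooth, they need $\Omega(\sqrt M\ell D)$ calls, provided $M$ and $\ell D$ exceed universal constants.*

An *array* is a tuple $v\in(\mathbb R^d)^N$, with mean $\bar v$. Its within-group variance, total variance and second moment are

$$
W(v)=\frac1{2N}\sum_j\frac1{|G(j)|}\sum_{j'\in G(j)}\|v_j-v_{j'}\|^2,
$$

$$
\mathrm{Var}(v)=\frac1{2N^2}\sum_{j,j'}\|v_j-v_{j'}\|^2,\qquad S(v)=\frac1N\sum_j\|v_j\|^2.
$$

**Lemma 3** (Sparse arrays). *If at least half of the entries of $v$ vanish, then $S(v)\le2\mathrm{Var}(v)$. If at least half vanish in every group, then $S(v)\le2W(v)$.*

*Proof.* Keep only the pairs $(j,j')$ in which exactly one entry vanishes. ∎

## B GLEAN: proofs of the upper bounds

Raising $\delta_2$ to $\delta_1/N$ at most doubles $\Gamma_k$. In constructing $\mathrm{Est}$ we may therefore assume $\delta_2\ge\delta_1/N$. For $x\ne y$, the *increment* of $(x,y)$ is the array

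$$
v_j=\frac{\nabla f_j(x)-\nabla f_j(y)}{\delta_2\|x-y\|}.
$$

Reading one entry costs two calls. Assumption 3 gives $W(v)\le1$ and $\mathrm{Var}(v)\le V:=2\delta_1^2/\delta_2^2\le2N^2$. In particular, $\|v_j-v_{j'}\|\le\sqrt{2NV}\le N^2$.

### B.1 The library

Let the library contain increments $v^1,\dots,v^s$, with $s\le K$. Define

$$
y_j=K^{-1/2}(v^1_j,\dots,v^s_j),\qquad \rho(j,j')=\|y_j-y_{j'}\|\le N^2,
$$

$$
h_j=1+\min\{r\ge0:\ \rho(j,j')\le r\text{ for at least }m/4\text{ indices }j'\}.
$$

The triangle inequality gives $|h_j-h_{j'}|\le\rho(j,j')$. For the analysis only, define

$$
e_j=\frac1{|G(j)|}\sum_{j'\in G(j)}\rho(j,j')^2,\qquad e'_j=\frac1{NV}\sum_{j'}\rho(j,j')^2,\qquad \mu_j=1+e_j+e_j' .
$$

Both $e_j$ and $e_j'$ have average at most $2$, so $\frac1N\sum_j\mu_j\le5$. At least half of $G(j)$ lies within distance $\sqrt{2e_j}$ of $j$, and $|G(j)|\ge m/2$. Hence $h_j^2\le3\mu_j$.

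The *scales* are $R\in\{1,2,4,\dots,2^{\lambda-1}\}$. The largest exceeds $\lambda N^2$. Put

$$
Z_R(j)=\sum_{j'}e^{-\rho(j,j')^2/R^2}\in[1,N],\qquad w_{R,j}(j')=e^{-\rho(j,j')^2/R^2}/Z_R(j).
$$

For a further increment $v$, let $Z_R^+(j)$ be the value of $Z_R(j)$ after $v$ is appended, and let

$$
\tau_j=\sum_R\ln\frac{Z_R(j)}{Z_R^+(j)} .
$$

All summands are nonnegative, and $Z_R^+(j)/Z_R(j)=\mathbb E_{j'\sim w_{R,j}}\exp(-\|v_j-v_{j'}\|^2/(KR^2))$. Since $-\ln u\ge1-u$ and $1-e^{-u}\ge\frac12\min\{u,1\}$, every scale satisfies

$$
\mathbb E_{j'\sim w_{R,j}}\min\{\|v_j-v_{j'}\|^2,KR^2\}\le2KR^2\tau_j. \tag{3}
$$

Call $v$ *familiar* if $\frac1N\sum_j\mu_j\tau_j\le\lambda^2/K$.

**Lemma 4** (Few unfamiliar increments). *If $K$ increments are appended in turn to an empty library, at least one of them is familiar when it is appended.*

*Proof.* For each $j$, the successive values of $\tau_j$ telescope to at most $\lambda\ln N\le\lambda^2/5$. The weights $\mu_j$ never decrease, and their final average is at most $5$. So the $K$ values of $\frac1N\sum_j\mu_j\tau_j$ sum to at most $\lambda^2$. ∎

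### B.2 Key decomposition lemma

**Lemma 5** (Decomposition). *After reading $n\lambda^2$ random entries of an increment $v$, one can define a decomposition $v=\hat v+r+\psi$ in which $\hat v$ is known entirely and $r_j,\psi_j$ are known functions of $v_j$. If $v$ is familiar, then with probability at least $0.9$, the array $\psi$ has at most $N/(4k)$ nonzero entries and*

$$
S(r)=\mathcal O(\lambda^4),\qquad W(\psi)=\mathcal O(\lambda^4),\qquad S(\psi)=\mathcal O(\lambda^4V).
$$

*Proof.* Let $v$ be familiar and put $X=\{j:\tau_j>1/32\}$. Then

$$
\frac{|X|}N\le\frac1N\sum_{j\in X}\mu_j\le\frac{32\lambda^2}K=\frac1{4k}. \tag{4}
$$

**Step 1: landmarks.** Draw $n\lambda^2$ independent uniform indices, called landmarks, and read their entries. Let $\hat Z_R(j)$ be the sum of $e^{-\rho(j,i)^2/R^2}$ over the landmarks $i$, with multiplicity. Let $\hat w_{R,j}$ be the corresponding probability weights on the landmarks.

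If $R\ge h_j$, then $Z_R(j)\ge m/(4e)$, so $\mathbb E\hat Z_R(j)\ge\lambda^2/11$. Let $\mathcal E$ be the event that, for all $j$ and all scales $R\ge h_j$:

- $\hat Z_R(j)\ge\frac12\mathbb E\hat Z_R(j)$;
- if $j\notin X$, the landmarks with $\|v_i-v_j\|>\sqrt KR$ contribute at most $\frac18\mathbb E\hat Z_R(j)$ to $\hat Z_R(j)$.

By (3), the contribution in the second condition has mean at most $\frac1{16}\mathbb E\hat Z_R(j)$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2N\lambda e^{-\lambda^2/528}\le0.01$. We work on $\mathcal E$ from now on.

Say that $z\in\mathbb R^d$ *fits* $j$ if

$$
\hat w_{R,j}\{i:\|v_i-z\|\le\sqrt KR\}\ge3/4\quad\text{for every scale }R\ge h_j .
$$

This condition involves only the library and the landmarks. On $\mathcal E$, the point $v_j$ fits $j$ for every $j\notin X$.

**Step 2: fitting points vary slowly.** Let $\Lambda=4\lambda\sqrt K$. We claim that if $z$ fits $j$ and $z'$ fits $j'$, then

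$$
\|z-z'\|\le\Lambda\max\{h_j,h_{j'},\rho(j,j')\}. \tag{5}
$$

Let $R$ be the smallest scale that is at least $\max\{h_j,h_{j'},\lambda\rho(j,j')\}$. Write $w=\hat w_{R,j}$, $w'=\hat w_{R,j'}$ and $u=\rho(j,j')/R\le1/\lambda$.

The entropy of $w$ equals $\mathbb E_w\rho(j,\cdot)^2/R^2+\ln\hat Z_R(j)$ and is at most $\ln(n\lambda^2)\le\lambda$. Since $\hat Z_R(j)\ge1$, we get $\mathbb E_w\rho(j,\cdot)\le R\sqrt\lambda$. The same holds for $w'$ and $j'$. The normalizers cancel in the symmetrized divergence, so the triangle inequality gives

$$
\begin{aligned}
\mathrm{KL}(w\|w')+\mathrm{KL}(w'\|w)
&=\frac{\mathbb E_w[\rho(j',\cdot)^2-\rho(j,\cdot)^2]+\mathbb E_{w'}[\rho(j,\cdot)^2-\rho(j',\cdot)^2]}{R^2}\\
&\le4u\sqrt\lambda+2u^2\le6/\sqrt\lambda .
\end{aligned}
$$

By Pinsker's inequality, $w$ and $w'$ are at total variation distance less than $1/2$. A set of $w$-mass at least $3/4$ therefore meets every set of $w'$-mass at least $3/4$. So some landmark value lies within $\sqrt KR$ of both $z$ and $z'$, which proves (5).

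**Step 3: a Lipschitz predictor.** For each $j$ that some point fits, choose such a point $z_j$. Scan these indices in order of increasing $h_j$. Keep $j$ if $\rho(j,j')\ge h_j$ for all previously kept $j'$.

By (5), the map $y_j\mapsto z_j$ is $\Lambda$-Lipschitz on the kept indices. Extend it by Lemma 1 to a map $\Phi$. If there is no Lipschitz map to extend, which can happen outside our hypotheses, take $\Phi=0$.

For every $j\notin X$ there is a kept $j'$, possibly $j$ itself, with $\rho(j,j')\le h_j$ and $h_{j'}\le h_j$. Then $\|v_j-z_{j'}\|\le\Lambda h_j$ by (5), and $\|\Phi(y_j)-z_{j'}\|\le\Lambda h_j$.

Let $\Pi_j$ be the projection onto the ball with center $\Phi(y_j)$ and radius $2\Lambda h_j$. We have shown that $\Pi_jv_j=v_j$ for $j\notin X$. Let $R_j\in[h_j,2h_j)$ be a scale, and set

$$
\hat v_j=\mathbb E_{i\sim\hat w_{R_j,j}}\Pi_jv_i,\qquad r_j=\Pi_jv_j-\hat v_j,\qquad\psi_j=v_j-\Pi_jv_j .
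$$

**Step 4: the sparse part.** The array $\psi$ vanishes off $X$, so (4) bounds its support. We have $\psi_j=\phi(v_j-\Phi(y_j),2\Lambda h_j)$, where $\phi(z,t)=(1-t/\|z\|)_+z$ is $1$-Lipschitz in each argument. Therefore

$$
\|\psi_j-\psi_{j'}\|^2\le2\|v_j-v_{j'}\|^2+18\Lambda^2\rho(j,j')^2\big(\mathbf 1_X(j)+\mathbf 1_X(j')\big).
$$

Averaging within groups and using (4) with $\Lambda^2=16\lambda^2K$, we obtain

$$
W(\psi)\le2+\frac{18\Lambda^2}N\sum_{j\in X}e_j=\mathcal O(\lambda^4).
$$

Averaging over all pairs gives $\mathrm{Var}(\psi)\le2V+\frac{18\Lambda^2V}N\sum_{j\in X}e'_j=\mathcal O(\lambda^4V)$. Lemma 3 then bounds $S(\psi)$.

**Step 5: the low-variance part.** We have

$$
\|\Pi_jv_j-\Pi_jv_i\|\le\min\{\|v_j-v_i\|,4\Lambda h_j\}\le16\lambda\min\{\|v_j-v_i\|,\sqrt KR_j\}.
$$

Jensen's inequality, the first condition of $\mathcal E$ and (3) now give

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|r_j\|^2\big]\le512\lambda^2\cdot2KR_j^2\tau_j=\mathcal O(\lambda^2K\mu_j\tau_j).
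$$

Since $v$ is familiar, $\mathbb E[\mathbf 1_{\mathcal E}S(r)]=\mathcal O(\lambda^4)$. Markov's inequality completes the proof. ∎

### B.3 Rounding the masses

**Lemma 6** (Robust rounding). *Let $p\ge1/(4n)$ and $q\ge64\lambda n^2p$, and put $\beta=\sqrt{\lambda p/q}$. Let $\psi$ be an array with at most $pN$ nonzero entries. From $q$ independent uniform entries, and without knowing the groups, one can estimate $\bar\psi$ with mean squared error*

$$
\mathcal O\Big(np\beta\,W(\psi)+\frac{(1+\omega)^2p}{m^2}S(\psi)\Big).
$$

*Proof.* The squared error, $W$ and $S$ all add over coordinates, so let $d=1$. Note that $\beta\le1/(8n)\le p$.

Let $U(z)$ be the fraction of entries exceeding $z$, and let $\hat U(z)$ be its empirical version. Then $\bar\psi=\int(U(z)-\mathbf 1_{z<0})\,dz$. Define $\tilde U(z)$ as the multiple of $1/n$ within $2\beta$ of $\hat U(z)$ if there is one, and as $\hat U(z)$ otherwise. The estimator is $\int(\tilde U(z)-\mathbf 1_{z<0})\,dz$.

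We have $\min\{U,1-U\}\le p$ everywhere, and there are at most $N+1$ distinct superlevel sets. By Bernstein's inequality, $\sup_z|\hat U-U|\le\beta$ except with probability $2(N+1)e^{-\lambda/3}$. The estimate always lies between the smallest and the largest entry, so its squared error is at most $4NS(\psi)$. The exceptional event thus contributes at most $pS(\psi)/m^2$.

Suppose now that $\sup_z|\hat U-U|\le\beta$. Let $\gamma(z)$ be the distance from $U(z)$ to $\mathbb Z/n$. If $\gamma\le\beta$, then $|\tilde U-U|=\gamma$. In all cases $|\tilde U-U|\le3\beta$. Hence the error is at most

$$
3\int\min\{\beta,\gamma(z)\}\,dz. \tag{6}
$$

Number the groups so that their means satisfy $c_1\le\dots\le c_n$. Sort the entries in increasing order and cut them into consecutive blocks of sizes $|G_1|,\dots,|G_n|$. Put $s_i^2=\frac1N\sum_{j\in\text{block }i}(\psi_j-c_i)^2$. The rearrangement inequality gives $\sum_is_i^2\le W(\psi)$.

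A threshold $z$ splits at most one block. If it splits block $i$, put $\xi(z)=s_i^2/(z-c_i)^2$, and otherwise put $\xi(z)=0$. By Chebyshev's inequality, the piece of the split block on the far side of $z$ from $c_i$ has at most $N\xi(z)$ entries. So $|U(z)-M/N|\le\xi(z)$, where $M$ is the total size of the top $i'$ blocks for some $i'$. Moreover,

$$
\Big|\frac MN-\frac{i'}n\Big|\le\frac{\omega\min\{i',n-i'\}}N\le\frac{2\omega}m\min\Big\{\frac MN,1-\frac MN\Big\}.
$$

Since $2\omega\le m$, this yields $\gamma\le2\xi+\frac{2\omega}m\min\{U,1-U\}$.

Only blocks containing a nonzero entry can be split. There are at most $2np+2\le10np$ of them. Also,

$$
\int\min\{\beta,s^2/z^2\}\,dz=4s\sqrt\beta,\qquad \int\min\{U,1-U\}\,dz\le\frac1N\sum_j|\psi_j|\le\sqrt{pS(\psi)}.
$$

By Cauchy–Schwarz, (6) is at most $24\sqrt{10np\beta W(\psi)}+\frac{6\omega}m\sqrt{pS(\psi)}$. ∎

**Lemma 7** (The subroutine). *For $1\le q\le N$ there is a procedure $\mathrm{Est}(x,y,q)$ that makes $\mathcal O(\lambda q)$ calls. If $x=y$ or the increment of $(x,y)$ is familiar, it is accurate with probability at least $1-e^{-\lambda/8}$.*

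*Proof.* If $x=y$, return $0$. Otherwise, one trial estimates $\bar v$ as follows.

If $q<\lambda^2n^2/k$, average $q$ uniform entries. Then $q$ times the root mean squared error is at most $\sqrt{qV}\le\lambda n\sqrt{V/k}$.

If $q\ge\lambda^2n^2/k$, apply Lemma 5, which reads $n\lambda^2\le q$ entries, and condition on its conclusion. Compute the mean of $\hat v$ exactly. Estimate $\bar r$ by averaging $q$ fresh entries. For $\bar\psi$ there are two cases.

- If $k<n$, use Lemma 6 with $p=1/(4k)$. Since $q\le N$, the overall root mean squared error, multiplied by $q$, is
$$\mathcal O(\lambda^{9/4})\big(\sqrt N+\sqrt n(N/k)^{3/4}+(1+\omega)n\sqrt{V/k}\big).$$
The first term is at most the second.
- If $k=n$, then $\psi$ has at most $m/4$ nonzero entries, so $S(\psi)=\mathcal O(\lambda^4)$ by Lemma 3. Average $q$ entries of $\psi$. The corresponding bound is $\mathcal O(\lambda^2\sqrt N)$.

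In every case, Markov's inequality shows that a trial has error at most $t:=\lambda^3\Gamma_k/(3\delta_2q)$ with probability at least $3/4$.

Run $\lambda$ independent trials. By Hoeffding's inequality, more than half have error at most $t$, except with probability $e^{-\lambda/8}$. As in the usual median trick, select the trial around which the smallest ball contains more than half of the trials. That ball has radius at most $2t$ and contains a good trial, so the selected error is at most $3t$. Multiply the result by $\delta_2\|x-y\|$. ∎

### Proof of Theorem 1

Since $\sum_tq_t\le\lambda N$, an epoch costs $\mathcal O(\lambda^2N)$ calls. The bisection in step 3 is valid: if the average decrease per step on an interval is below $\eta\sqrt\epsilon/2$, the same holds on one of its halves.

We next check that step 4 is well defined. The vector $g^t$ is $g^0$ plus at most $\lambda$ estimates. Since $\|x^t-x^{t-q_t}\|\le q_t\eta$ for every $t$, an accurate estimate has error at most $\lambda^3\Gamma_k\eta\le\sqrt\epsilon/(8\lambda)$. If all of them are accurate, then $\|g^t-\nabla f(x^t)\|\le\sqrt\epsilon/8$. If also $\|\nabla f(x^t)\|>\sqrt\epsilon$, then

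$$
f(x^{t+1})\le f(x^t)-\tfrac34\eta\sqrt\epsilon+\tfrac L2\eta^2\le f(x^t)-\tfrac12\eta\sqrt\epsilon .
$$

This contradicts the choice of $t$, so step 4 finds an inaccurate estimate.

An accepted epoch lowers $f$ by at least $N\eta\sqrt\epsilon/4$. Hence at most $A:=\lceil32(L+\lambda^4\Gamma_k)D/N\rceil$ epochs are accepted.

Call an epoch *unlucky* if it estimates a familiar increment inaccurately. Each estimate uses fresh randomness. By Lemma 7, an epoch is unlucky with conditional probability at most $Ne^{-\lambda/8}\le1/(8K)$. By Lemma 4, whenever the library fills, one of the $K$ epochs that filled it was unlucky.

Let $E=2(K+A)$. If the method has not stopped after $E$ epochs, at least $E/2+K$ of them were rejected, so at least $E/(2K)$ were unlucky. The expected number of unlucky epochs is at most $E/(8K)$, so this has probability at most $1/4$. Finally, $E$ epochs cost $\mathcal O(\lambda^2NE)=\tilde{\mathcal O}(kN+(L+\Gamma_k)D)$ calls. ∎

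### Proof of Corollary 1

PAGE gives the first branch of $P_{\omega+1}$, and Theorem 1 with $k=n$ gives the third. For the second, let

$$
k=\Big\lceil\Big(\frac{(1+\omega)\delta_1D}m\Big)^{2/3}+\Big(\frac nm\Big)^{1/7}(\delta_2D)^{4/7}\Big\rceil .
$$

If $k\ge n$, the third branch suffices. Otherwise,

$$
\frac{\Gamma_kD}N=\frac{(1+\omega)\delta_1D}{m\sqrt k}+\Big(\frac nm\Big)^{1/4}\frac{\delta_2D}{k^{3/4}}\le2k .
$$

Markov's inequality converts the in-expectation guarantee of PAGE into a fixed budget. A constant number of repetitions, each checked by one pass, reduces the failure probability to $\zeta$. ∎

## C Proofs of the lower bounds

### C.1 The ladder instance

Assume $m\ge\lambda$, and fix positive integers $J,a,\kappa$ with

$$
4J\lambda a\le n,\qquad a\kappa^2\le m. \tag{7}
$$

Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{\pm1\}^\lambda$, and put $u_t=\theta_t/\sqrt\lambda$.

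A *type* is a tuple $(t,r,s,\ell)$, consisting of a link $t\in[J]$, a coordinate $r\in[\lambda]$, a sign $s=\pm1$ and a rung $\ell\in[a]$. Assign types to the indices uniformly at random, subject to type $(t,r,s,\ell)$ occurring exactly $m+s\theta_{t,r}\kappa$ times. The remaining $N-2J\lambda am\ge N/2$ indices are *null*.

Let $\alpha=N/(\kappa a(a+1)\sqrt\lambda)$, and let $\mathbf e_r$ be the standard basis vectors of $\mathbb R^\lambda$. If $j$ has type $(t,r,s,\ell)$, put $c_{t,j}=\alpha s\ell\,\mathbf e_r$. All other $c_{t,j}$ are zero. Then $\frac1N\sum_jc_{t,j}=u_t$.

Fix two smooth scalar functions, independent of all parameters:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and equals $0$ on $[1/4,\infty)$;
- $\varrho$ satisfies $0\le\varrho'\le1$, is the identity on $[0,2]$, and is constant on $[3,\infty)$.

The map $\pi(z)=\varrho(\|z\|)z/\|z\|$ is $1$-Lipschitz and bounded by $3$. Its Jacobian is Lipschitz with a universal constant.

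For $x=(x_1,\dots,x_J)\in(\mathbb R^\lambda)^J$, define $A_0=1$, $A_t(x)=\chi(\|x_t-u_t\|^2)$, and

$$
F_j(x)=\frac12\|x\|^2-\sum_{t=1}^JA_{t-1}(x)\big(3+\langle c_{t,j},\pi(x_t)\rangle\big). \tag{8}
$$

The average $F$ is given by (8) with $u_t$ in place of $c_{t,j}$.

**Lemma 8** (Geometry of the instance). *Let $\sigma_1=\sqrt{mN/a}/\kappa$ and $\sigma_2=\sqrt{N/\kappa}/a$. For every realization:*

1. *$F$ is $\mathcal O(1)$-smooth and $F(0)-\inf F\le6J$.*
2. *If $\|\nabla F(x)\|\le1/4$, then $\|x_J-u_J\|\le1/4$.*
3. *There is a partition into $n$ groups, with sizes within $\kappa$ of $m$, whose similarity constants are $(\mathcal O(\sigma_1),0)$.*
4. *There is a partition into $n$ groups of size exactly $m$ whose similarity constants are $(\mathcal O(\sigma_1),\mathcal O(\sigma_2))$.*

*Proof.* **Item 1.** Each summand of $F$ involves at most two consecutive blocks, is $\mathcal O(1)$-smooth, and takes values in $[0,6]$.

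**Item 2.** Suppose $A_{t-1}(x)=1$. If $\|x_t\|>2$, then $A_t$ vanishes near $x$, so $\|\nabla_{x_t}F\|\ge\|x_t\|-1>1$, which is excluded. If $\|x_t\|\le2$, then $\nabla_{x_t}F=(1+\nu)(x_t-u_t)$ with $\nu\ge0$. This holds because $\chi'\le0$ and the factor multiplying $A_t$ is nonnegative. Hence $\|x_t-u_t\|\le1/4$ and $A_t(x)=1$. Induction on $t$ proves the claim.

**Items 3 and 4.** For $b=(b_t)_t$, let $H_b(x)=\sum_tA_{t-1}(x)\langle b_t,\pi(x_t)\rangle$. The $t$-th summand is $\mathcal O(\|b_t\|)$-smooth, and each block occurs in at most two summands. With $x_0=y_0=0$, it follows that

$$
\|\nabla H_b(x)-\nabla H_b(y)\|^2\le\mathcal O(1)\sum_t\|b_t\|^2\big(\|x_t-y_t\|^2+\|x_{t-1}-y_{t-1}\|^2\big).
$$

The components depend on $j$ only through a term $H_b$, and $H_b$ is linear in $b$. So it suffices to bound, for each $t$, the across-group and within-group variances of the array $(c_{t,j})_j$. For any partition, the across-group variance is at most

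$$
\frac1N\sum_j\|c_{t,j}\|^2\le\frac{2m\lambda a^3\alpha^2}N\le2\sigma_1^2 .
$$

For item 3, make each type a group and split the null indices into groups of size $m$.

For item 4, consider one *ladder*, meaning the indices with a given $(t,r,s)$. List them by decreasing rung. Pad the list to length $(a+1)m$ with null indices, regarded as rung $0$. By (7), there are enough null indices to do this for all ladders. Cut the list into $a+1$ groups of size $m$, with nominal rungs $a,a-1,\dots,0$. Split the unused null indices into groups of size $m$.

For each $\ell\in[a]$, the number of indices with rung at least $\ell$ differs by at most $a\kappa\le m$ from the number with nominal rung at least $\ell$. So every index is within one rung of its nominal rung, and at most $a^2\kappa$ indices per ladder are displaced. Link $t$ has $2\lambda$ ladders, and $c_{t,j}=0$ in all other groups. The within-group variance is therefore at most $2\lambda a^2\kappa\alpha^2/N\le2\sigma_2^2$. ∎

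### C.2 Every link costs a constant fraction of a pass

**Lemma 9** (Information bound). *Let $q=\lfloor N/1600\rfloor$. An algorithm that makes fewer than $Jq$ calls to (8) outputs a point with $\|\nabla F\|\le1/4$ with probability at most $1/4$.*

*Proof.* Fix the random seed. Pad the run to $Jq$ calls, the last of which is made at the output. Divide the calls into $J$ consecutive stages of length $q$.

Consider a modified oracle that, in stage $t$, keeps only the first $t$ summands in (8). Say that a query $x$ in stage $t$ *hits* if $\|x_{t'}-u_{t'}\|<1/2$ for some $t'\ge t$. At a query that does not hit, the omitted summands and their gradients vanish. So if the modified run has no hit, it coincides with the true run, and the output fails by Lemma 8(2).

It remains to bound the probability of a hit in the modified run. A hit at $t'$ requires the signs of $x_{t'}$ to agree with $\theta_{t'}$ in more than $3\lambda/4$ coordinates.

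If $t'>t$, then $\theta_{t'}$ is independent of all answers up to stage $t$. By Hoeffding's inequality, such agreement has probability at most $e^{-\lambda/8}$.

Now let $t'=t$. Condition on $\theta_1,\dots,\theta_{t-1}$ and on the positions of all types of the earlier links. At least $N/2$ indices remain. A call to one of them reveals at most its type if it belongs to link $t$, and otherwise only that it does not belong.

By exchangeability, the information in stage $t$ is contained in $q$ draws without replacement from the remaining indices. This holds even though the algorithm chooses indices adaptively.

Call the $2m$ indices with given $(t,r,\ell)$ a *slot*. The sequence of slots drawn is independent of $\theta_t$. Each slot is drawn at most $m/400$ times in expectation. By Chernoff's bound for sampling without replacement, all slots are drawn at most $m/200$ times, except with probability $ne^{-m/1200}$. Condition on such a sequence.

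Within a slot, the conditional probability that the next sign is $+1$ lies in $[1/4,3/4]$, because $\kappa\le\sqrt m\le m/4$. Flipping $\theta_{t,r}$ changes this probability by at most $2\kappa/m$. Each draw thus contributes at most $\frac{16}3(2\kappa/m)^2\le22\kappa^2/m^2$ to the Kullback–Leibler divergence between the two hypotheses on $\theta_{t,r}$. The total for coordinate $r$ is at most

$$
a\cdot\frac m{200}\cdot\frac{22\kappa^2}{m^2}\le0.11 .
$$

By Pinsker's inequality, the maximum a posteriori guess of $\theta_{t,r}$ is correct with probability at most $5/8$.

Given the slot sequence, the pairs formed by $\theta_{t,r}$ and the signs observed in coordinate $r$ are independent over $r$. The posterior of $\theta_t$ is therefore a product measure. So the number of correct coordinates of any guess is stochastically dominated by that of the coordinatewise maximum a posteriori guess. The successes of the latter are independent, and Hoeffding's inequality bounds the probability of more than $3\lambda/4$ successes by $e^{-\lambda/32}$.

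There are at most $N^3$ pairs of a query and a link. Since $m\ge\lambda$, the probability of any hit is at most $N^3(e^{-\lambda/32}+ne^{-\lambda/1200})\le1/4$. ∎

### Proof of Theorem 2

**The term $B$.** Let $f_j(x)=\frac L2x^2-2\sqrt\epsilon N\theta x\,\mathbf 1_{j=j^*}$ on $\mathbb R$, with $j^*\in[N]$ and $\theta=\pm1$ uniform. Both similarity constants vanish, and the gap is $2\epsilon/L\le\Delta$. Every $\epsilon$-stationary point has the sign of $\theta$. An algorithm making at most $N/2$ calls misses $j^*$ with probability at least $1/2$, so it fails with probability at least $1/4$. Thus $\mathcal Q\ge N/2$.

Lemma 2(a) with identical components gives $\Omega(LD)$. Lemma 2(b) with $M=N$ and $\ell=\delta_2$ gives $\Omega(\sqrt N\delta_2D)$. With $M=n$, $\ell=\delta_1$ and each function repeated $m$ times, it gives $\Omega(\sqrt n\delta_1D)$. These instances satisfy Assumptions 1–3 because $\delta_2\le\delta_1\le L$. When a proviso of Lemma 2(b) fails, the corresponding term is $\mathcal O(N+LD)$. Hence $\mathcal Q=\Omega(B)$, even if the partition is revealed.

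**The term $NP_\omega$.** Put $J=\lfloor P_\omega/\lambda^2\rfloor$. If $J=0$, then $NP_\omega\le\lambda^2B$. If $m<\lambda$, then $NP_\omega\le\sqrt N\delta_1D\le\sqrt\lambda B$. We may therefore assume $J\ge1$ and $m\ge\lambda$. Set

$$
a=\min\{m,\lfloor n/(4J\lambda)\rfloor\}\ge1,\qquad \kappa_0=\lfloor\sqrt{m/a}\rfloor\ge\tfrac12\sqrt{m/a}.
$$

Then (7) holds for every $1\le\kappa\le\kappa_0$.

Let $L_0=96J/D$ and $f_j(x)=\frac{16\epsilon}{L_0}F_j\big(L_0x/(4\sqrt\epsilon)\big)$. The gap is at most $\Delta$, and $\epsilon$-stationarity corresponds to $\|\nabla F\|\le1/4$. All smoothness and similarity constants are multiplied by $L_0$.

Since $\sigma_1\ge1$ and $\delta_1\le L$, Lemma 8 shows that the instance is admissible if both of the following hold:

- **(I)** $J\sigma_1=\mathcal O(\delta_1D/\lambda^2)$;
- **(II)** $\kappa\le\omega$, or $J\sigma_2=\mathcal O(\delta_2D/\lambda^2)$.

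For $\kappa=\kappa_0$ we have $\sigma_1\le2\sqrt N$, so (I) follows from $P_\omega\le\delta_1D/\sqrt N$. We distinguish four cases.

*Case 1: $\omega\ge\kappa_0$.* Take $\kappa=\kappa_0$.

*Case 2: $\omega<\kappa_0$ and $a=m$.* Then $\kappa_0=1$ and $\omega=0$, so $\delta_1\le m\delta_2$ by hypothesis. With $\kappa=1$, we get $J\sigma_2=J\sqrt N/m\le\delta_2D/\lambda^2$.

In the remaining cases $\omega<\kappa_0$ and $a<m$, so $a\ge n/(8J\lambda)$. Write $P'=(\omega\delta_1D/m)^{2/3}$ and $P''=(n/m)^{1/7}(\delta_2D)^{4/7}$.

*Case 3: $P'>P''$.* Then $\omega\ge1$. Take $\kappa=\omega$, so that (II) holds. Since $J\le2P'/\lambda^2$,

$$
J\sigma_1\le\sqrt{8\lambda}\,J^{3/2}m/\omega\le8\lambda^{-5/2}\delta_1D .
$$

*Case 4: $P'\le P''$.* Take $\kappa=\kappa_0$. Since $J\le2P''/\lambda^2$,

$$
J\sigma_2\le J\sqrt{2N}\,m^{-1/4}a^{-3/4}=\mathcal O\big(\lambda^{3/4}J^{7/4}(m/n)^{1/4}\big)=\mathcal O(\lambda^{-11/4}\delta_2D).
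$$

In every case, all realizations are admissible. Lemma 9 gives $\mathcal Q\ge J\lfloor N/1600\rfloor=\Omega(NP_\omega/\lambda^2)$. ∎

### Proof of Corollary 2

By Corollary 1 and Theorem 2, it suffices to show that $P_{\omega+1}\le2P_\omega$. This is immediate for $\omega\ge1$.

For $\omega=0$, let $Y=\delta_1D/(mn^{3/2})$. The hypothesis $\delta_1\le m^{3/4}\delta_2$ gives

$$
(\delta_1D/m)^{2/3}=nY^{2/3},\qquad (n/m)^{1/7}(\delta_2D)^{4/7}\ge nY^{4/7}.
$$

If $Y\le1$, the first quantity is at most the second, so $P_1\le2P_0$. If $Y>1$, the second exceeds $n$, so $P_1=P_0$. ∎
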